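\documentclass[twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ip}[2]{\langle #1 | #2 \rangle}
\newcommand{\qf}[2]{\langle #1 | #2 | #1 \rangle}
\newcommand{\proj}[1]{| #1 \rangle \langle #1 |}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathbf{E}}
\newcommand{\lea}{\stackrel{+}{<}}
\newcommand{\gea}{\stackrel{+}{>}}
\newcommand{\eqa}{\stackrel{+}{=}}

\begin{document}

\title{Quantum Kolmogorov Complexity Versus von Neumann Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vit\'anyi defined the complexity of a pure quantum state through classical programs for pure states that approximate it, and asked how its expectation is related to von Neumann entropy. We answer this question up to an additive constant. Let $\rho$ be a density matrix with algebraic entries, given as condition, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and entropy $S(\rho)$. Over all ensembles with density matrix $\rho$, the expected complexity ranges from $-\log\lambda_1$ to $S(\rho)+\sum_i\lambda_i\log i$, which is nearly $2S(\rho)$. If an integer $t$ is also given and the ensemble must be computable from $t+O(1)$ further bits, the upper end is $S(\rho)+\sum_i\lambda_i\min\{t,\log i\}$.

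We also determine how far the incompressibility theorem for $n$-qubit states, given $n$, can be improved. Up to $O(\log n)$ in each entry, the lists of complexities of orthonormal bases are those that satisfy Kraft's inequality and a reverse Kraft inequality. Contrary to earlier statements, a uniformly random state has complexity near $n$ rather than $2n$. The output of a fixed probabilistic algorithm has complexity $t$ bits above its G\'acs complexity, or above $n$, with probability at most $2^{-t+O(\log t)}$. For $t\leq n-O(1)$ this is optimal up to the logarithmic term.
\end{abstract}

\begin{keywords}
Algorithmic information theory, quantum;
incompressibility;
Kolmogorov complexity, quantum;
Kraft inequality;
von Neumann entropy.
\end{keywords}

\section{Introduction}

\PARstart{K}{olmogorov} complexity measures the information in a single object, and Shannon entropy measures the information in a source. The two agree on average: under a computable distribution, expected prefix complexity equals entropy up to the complexity of the distribution \cite{LV97}. It is natural to ask whether a quantum version of complexity is related to von Neumann entropy in the same way.

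Vit\'anyi \cite{Vi01} describes a pure state $\ket{x}$ by a classical program $p$ for another pure state $\ket{z}$, at a cost of $l(p)-\log|\ip{z}{x}|^2$ bits. The least cost is the complexity $K(\ket{x})$. For $n$-qubit states he proved that it is at most $2n+O(1)$, given $n$, and that in every orthonormal basis all but a fraction $2^{-d}$ of the vectors have complexity at least $n-d$. Two matters were left unsettled:
\begin{enumerate}
\item How does the expected complexity of an ensemble compare with its von Neumann entropy? This is posed as an open problem in \cite[Section III]{Vi01}, with the warning that ensembles sharing a density matrix may have different averages.
\item Can the $n$ in the incompressibility theorem be raised towards $2n$? G\'acs \cite{Ga01} proved that some states have complexity above $2n-2\log n$, and both \cite{Ga01} and \cite{Vi01} state that such values are typical.
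\end{enumerate}
We settle both. Logarithms are binary. The symbols $\lea$, $\gea$ and $\eqa$ denote relations that hold up to an additive constant depending only on the reference machine.

{\bf Expected Complexity:}
For a computable ensemble $P$, the expected complexity is
\[
V(P)=\inf_\sigma \E_P\left[-\log\qf{x}{\sigma}\right]
\]
up to the complexity of $P$, where $\sigma$ ranges over density matrices (Theorem~\ref{theo.exp}). This quantity is at most the entropy $S(\rho)$ of the density matrix $\rho$ of $P$. Equality holds exactly when $P$ is concentrated on eigenvectors of $\rho$.

The complexity of $P$ cannot be dropped from this statement, even if $\rho$ is given. Fix an algebraic $\rho$ with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, and put $\rho$ and an integer $t$ in the condition. Our main result, Theorem~\ref{theo.ent}, says that among ensembles with density matrix $\rho$ and complexity at most $t+O(1)$, the largest expected complexity is
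\[
\eqa S(\rho)+\sum_i\lambda_i\min\{t,\log i\}
\]
and the smallest is $\eqa-\log\lambda_1$. For $t=n$ the bounds hold for all ensembles, computable or not. Thus the expected complexity can be almost twice the entropy. The ensembles that achieve the maximum are computed from $t$ bits of a halting probability.

{\bf Incompressibility:}
The complexities $k_s$ of the vectors of an orthonormal basis satisfy $\sum_s2^{-k_s}\leq1$. We show that they also satisfy an opposite inequality: after deleting any $D$ vectors, $1\leq D\leq2^{n-1}$, the remaining sum is still $\Omega(1/(n^2D))$. These two inequalities, with the second extended to all $D$, characterize the possible lists $(k_s)$ up to $O(\log n)$ in each entry (Theorem~\ref{theo.bases}).

In particular, some bases consist mostly of states of complexity near $2n$. Such states are nevertheless far from typical. A uniformly random state has complexity near $n$ (Theorem~\ref{theo.haar}). No probabilistic algorithm reaches $n+t$ with probability above $2^{-t+O(\log t)}$, and this exponent is optimal for $t\leq n-O(1)$ (Theorem~\ref{theo.samp}).

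{\bf Related Work:}
The closest work is that of G\'acs \cite{Ga01}. From a universal semicomputable semi-density matrix $\mu$ he defines two complexities, $-\qf{x}{\log\mu}$ and $Kg(\ket{x})=-\log\qf{x}{\mu}$. The average of the first depends only on the density matrix, and he relates it to von Neumann entropy. For the second he proves
\[
Kg\lea K\lea4Kg+2\log Kg .
\]
We know of no later published improvement of this inequality or of his bound $2n-2\log n$. As by-products we obtain $K\lea2Kg$ and states with $K\gea 2n$. The complexity based on qubit programs \cite{BDL01} has been related to the entropy rate of ergodic sources \cite{BKM06}, and Bhojraj \cite{Bh21} proves a counting bound on orthonormal sets for yet another complexity. Those results concern different quantities and do not answer the two questions above.

Several of our tools are borrowed. G\'acs already approximates $\mu$ from a prefix of its trace \cite[Theorem 8]{Ga01}. The Gaussian rounding in Theorem~\ref{theo.exp} is that of Yuan and Parrilo \cite{YP20}, who build on \cite{AGOS17}. Lemma~\ref{lem.vaaler} is a weak form of Ball and Prodromou's version \cite{BP09} of Vaaler's theorem \cite{Va79}. The proof of Theorem~\ref{theo.samp} uses the optimality condition for log-optimal portfolios \cite{CT91}, and a covering argument in the spirit of Epstein and Levin \cite{EL11}.

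\section{Model of Description}

Write $N=2^n$ with $n\geq1$. A state is a unit vector in $\mathbb{C}^N$. The letter $c$ denotes a positive constant that depends only on the reference machine and may change between occurrences. Facts about unit vectors are collected in the Appendix.

A vector or matrix is {\em elementary} if its entries are algebraic numbers. A subspace $W$ is elementary if its orthogonal projection $\Pi_W$ is. Spectral decompositions of elementary Hermitian matrices can be computed exactly. We also use Tarski's theorem: if a finite system of polynomial equations and inequalities with real algebraic coefficients has a real solution, then it has an algebraic one. Exhaustive search finds such a solution.

We use the formulation with classical machines, which is offered in \cite[Section II]{Vi01} and adopted in \cite{Ga01}. Fix a universal prefix machine $U$. A condition $y$ is always a classical string that specifies $n$. Let ${\cal P}_y$ be the set of programs $p$ for which $U(p,y)$ halts with the coordinates of an elementary $n$-qubit state $\ket{z_p}$. Put
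\[
\ket{u_p}=2^{-l(p)/2}\ket{z_p},\qquad
\mu_y=\sum_{p\in{\cal P}_y}\proj{u_p}.
\]
Kraft's inequality gives $\Tr\mu_y\leq1$.

\begin{definition}
\rm
The complexities of Vit\'anyi and of G\'acs are, respectively,
\begin{align*}
K(\ket{x}\mid y)&=-\log\max_{p\in{\cal P}_y}|\ip{u_p}{x}|^2,\\
Kg(\ket{x}\mid y)&=-\log\qf{x}{\mu_y}.
\end{align*}
\end{definition}

The first is the definition of \cite{Vi01} without rounding to an integer. The second agrees with G\'acs's definition up to a constant, by \cite[Theorem 2]{Ga01}. As in \cite{Vi01}, programs output pure states. This restriction matters here: if mixed outputs were allowed, then $I/N$ would describe every state in $n+O(1)$ bits.

Suppose that a fixed algorithm, given $y$ and a self-delimiting string of $k$ bits, computes elementary states $\ket{w_j}$ and weights $\omega_j>0$ with $\sum_j\omega_j\leq1$. Shannon-Fano coding gives $\ket{w_j}$ a program of length $\lea k-\log\omega_j$. Therefore
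\begin{equation}\label{eq.code}
\omega_j|\ip{w_j}{x}|^2\leq c\,2^{k}\,2^{-K(\ket{x}\mid y)}
\end{equation}
for all $j$ and $\ket{x}$. The standard basis with equal weights yields the known bounds
\begin{equation}\label{eq.basic}
Kg(\ket{x}\mid y)\leq K(\ket{x}\mid y)\lea2n,\quad Kg(\ket{x}\mid y)\lea n.
\end{equation}

\begin{remark}\label{rem.prec}
\rm
Both $2^{-K/2}$ and $2^{-Kg/2}$ are restrictions of norms that are dominated by the Euclidean norm. By (\ref{eq.basic}) both are at least $1/(cN)$ on states. Hence moving a state by a distance at most $1/N$ changes either complexity by $O(1)$.
\end{remark}

We enumerate ${\cal P}_y$ by dovetailing. A few bits of advice tell us when most of its weight has appeared.

\begin{lemma}\label{lem.split}
There are finite sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$ of programs in ${\cal P}_y$ such that $A_0,\ldots,A_t$ can be computed from $y$, $t$ and $t$ further bits, and the matrices
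\[
\alpha_t=\sum_{p\in A_t}\proj{u_p},\qquad\beta_t=\mu_y-\alpha_t
\]
satisfy $\Tr\beta_t\leq2^{-t}$.
\end{lemma}
\begin{proof}
Let $r_t$ be the largest multiple of $2^{-t}$ that is strictly below $\Tr\mu_y$. It is specified by $t$ bits, and it determines $r_0\leq\cdots\leq r_t$. Let $A_t$ be the shortest initial segment of the enumeration with $\sum_{p\in A_t}2^{-l(p)}\geq r_t$.
\end{proof}

Next we construct a basis that the programs of a known finite set describe badly.

\begin{lemma}\label{lem.hard}
Let $A\subseteq{\cal P}_y$ be finite, and put $\alpha=\sum_{p\in A}\proj{u_p}$ and $\beta=\mu_y-\alpha$. From $y$, $A$ and an elementary subspace $W$ of dimension $D$ one can compute an elementary orthonormal basis $\ket{f_1},\ldots,\ket{f_D}$ of $W$ such that, for every $s$,
\[
2^{-K(\ket{f_s}\mid y)}\leq\frac{4\,\Tr(\Pi_W\alpha)}{s^2}+\qf{f_s}{\beta}.
\]
\end{lemma}
\begin{proof}
Choose the vectors in the order $s=D,\ldots,1$. The part of $W$ orthogonal to the vectors already chosen has dimension $s$. By Lemma~\ref{lem.vaaler} it contains a unit vector $\ket{f_s}$ with
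\[
|\ip{u_p}{f_s}|^2\leq4\,\Tr(\Pi_W\alpha)/s^2\quad\mbox{for all }p\in A.
\]
By Tarski's theorem we can find an elementary orthonormal basis of $W$ that satisfies these inequalities. For $p\notin A$ we have $|\ip{u_p}{f_s}|^2\leq\qf{f_s}{\beta}$.
\end{proof}

\section{Complexity, Entropy, and Incompressibility}

\subsection{Upper Bound on Complexity}

By definition, $K$ is bounded from below in terms of $\mu_y$. It is bounded from above in terms of the square of $\mu_y$.

\begin{theorem}[Square Bound]\label{theo.sq}
For all $y$ and $\ket{x}$,
\[
K(\ket{x}\mid y)\lea-\log\qf{x}{\mu_y^2}\leq2Kg(\ket{x}\mid y).
\]
\end{theorem}
\begin{proof}
Write $\mu_y=\sum_{t\geq0}\delta_t$ with $\delta_t=\alpha_{t+1}-\alpha_t$. The matrix $\delta_t$ is elementary and positive semidefinite, and its trace is at most $2^{-t}$. Given $y$, it has a self-delimiting description of $t+2\log(t+1)+O(1)$ bits. Let $\delta_t=\sum_i\eta_i\proj{w_i}$ be a spectral decomposition. Inequality (\ref{eq.code}) with weights $2^t\eta_i$ gives
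\[
\eta_i|\ip{w_i}{x}|^2\leq c\,(t+1)^2\,2^{-K(\ket{x}\mid y)}.
\]
Multiply by $\eta_i$ and sum over $i$:
\[
\|\delta_t\ket{x}\|^2\leq c\,(t+1)^2\,2^{-t}\,2^{-K(\ket{x}\mid y)}.
\]
Since $\sum_t(t+1)2^{-t/2}$ converges, the triangle inequality gives $\|\mu_y\ket{x}\|^2\leq c\,2^{-K(\ket{x}\mid y)}$. This is the first inequality. The second is Cauchy-Schwarz.
\end{proof}

The factor 2 is optimal. Indeed $Kg\lea n$ always, and Example~\ref{ex.flat} below gives states with $K\gea2n$.

\subsection{Expected Complexity}

\begin{definition}
\rm
An {\em ensemble} is a Borel probability measure $P$ on the $n$-qubit states. Its density matrix is $\E_P\proj{x}$. An algorithm {\em computes} $P$ from $y$ if, on input $y$ and $j$, it lists a finite ensemble of elementary states with algebraic probabilities at transport (Wasserstein) distance at most $2^{-j}$ from $P$. We write $K(P\mid y)$ for the least prefix complexity of such an algorithm given $y$, and set it to $\infty$ if there is none.
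\end{definition}

Such an algorithm lets us compute the integral of any computable function with a known Lipschitz constant.

\begin{theorem}[Expectation]\label{theo.exp}
Let $P$ be an ensemble whose density matrix $\rho$ has largest eigenvalue $\lambda_1$.

{\rm (i)} For every $y$,
\[
V(P)\leq\E_PK(\ket{x}\mid y)\lea V(P)+K(P\mid y).
\]

{\rm (ii)} We have $-\log\lambda_1\leq V(P)\leq S(\rho)$. Equality holds on the right if and only if $P$-almost every state is an eigenvector of $\rho$.
\end{theorem}
\begin{proof}
(i) The lower bound holds because $K\geq Kg$ and $\mu_y$ is dominated by a density matrix.

For the upper bound assume that $K(P\mid y)$ is finite. Take $\sigma$ within 1 of the infimum that defines $V(P)$. Let $\ket{g}$ be a complex Gaussian vector with covariance $\sigma$, and let $\ket{z}=\ket{g}/\|g\|$. The variable $|\ip{g}{x}|^2$ is exponential with mean $\qf{x}{\sigma}$. An exponential variable $X$ of mean 1 has $\E[-\ln X]=\gamma<\ln2$, where $\gamma$ is Euler's constant. Also $\E\log\|g\|^2\leq\log\Tr\sigma=0$. Hence, for every $\ket{x}$,
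\[
\E_g\left[-\log|\ip{z}{x}|^2\right]\leq-\log\qf{x}{\sigma}+1 .
\]
Averaging over $P$ shows that the function
\[
F(z)=\E_P\left[-\log\left(|\ip{z}{x}|^2+N^{-2}\right)\right]
\]
has minimum at most $V(P)+2$ on the unit sphere. The integrand is Lipschitz in both variables, with a known constant. So from an algorithm for $P$ we can compute an elementary state $\ket{z_0}$ with $F(z_0)\leq\min F+1$. By (\ref{eq.code}) and (\ref{eq.basic}),
\[
|\ip{z_0}{x}|^2+N^{-2}\leq c\,2^{K(P\mid y)}\,2^{-K(\ket{x}\mid y)}.
\]
Take logarithms and expectations.

(ii) For every $\sigma$, Jensen's inequality gives
\[
\E_P[-\log\qf{x}{\sigma}]\geq-\log\Tr(\rho\sigma)\geq-\log\lambda_1 .
\]
Almost every $\ket{x}$ lies in the support of $\rho$. For these states $-\log\qf{x}{\rho}\leq-\qf{x}{\log\rho}$, with equality only for eigenvectors. The right side has expectation $S(\rho)$. This proves the upper bound and the ``only if'' part.

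Conversely, suppose that almost every $\ket{x}$ is an eigenvector, with eigenvalue $\lambda_x$. Then $\E_P[\proj{x}/\lambda_x]$ is the projection onto the support of $\rho$. So $\E_P[\qf{x}{\sigma}/\lambda_x]\leq1$ for every $\sigma$, and Jensen's inequality gives $V(P)\geq\E_P[-\log\lambda_x]=S(\rho)$.
\end{proof}

\begin{example}
\rm
Let each of $n$ qubits be $\ket{0}$ or $(\ket{0}+\ket{1})/\sqrt2$, independently and with equal probabilities. Then $S(\rho)\approx0.601\,n$ and $\lambda_1=\cos^{2n}(\pi/8)$. Every state of the ensemble has fidelity $\lambda_1$ with the top eigenvector of $\rho$. Hence $V(P)=-\log\lambda_1\approx0.228\,n$, and this is the expected complexity given $n$, up to a constant.
\end{example}

\subsection{Ensembles With a Given Density Matrix}

Let $\rho=\sum_{i=1}^R\lambda_i\proj{e_i}$ be a spectral decomposition with $\lambda_1\geq\cdots\geq\lambda_R>0$. Define
\[
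L_t(\rho)=\sum_{i=1}^R\lambda_i\min\{t,\log i\}.
\]

\begin{theorem}[Entropy]\label{theo.ent}
There is a constant $c_0$ with the following property. Let $\rho$ be an elementary density matrix, let $t\geq0$ be an integer, and put $y=(\rho,t)$. Let $\cal E$ be the class of ensembles $P$ with density matrix $\rho$ and $K(P\mid y)\leq t+c_0$.

{\rm (i)} Every $P\in{\cal E}$ satisfies
\[
-\log\lambda_1\leq\E_PK(\ket{x}\mid y)\lea S(\rho)+L_t(\rho).
\]
If $2^t\geq R$, this holds for every ensemble with density matrix $\rho$.

{\rm (ii)} Some finite $P\in{\cal E}$ has $\E_PK(\ket{x}\mid y)\lea-\log\lambda_1$.

{\rm (iii)} Some finite $P\in{\cal E}$ has $\E_PK(\ket{x}\mid y)\gea S(\rho)+L_t(\rho)$.
\end{theorem}
\begin{proof}
The $\lambda_i$ and $\ket{e_i}$ are computed from $y$. The constant $c_0$ is fixed by the constructions in (ii) and (iii).

(i) The lower bound is in Theorem~\ref{theo.exp}. For the upper bound, let $\ket{x}$ lie in the support of $\rho$ and put
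\[
\pi_i=|\ip{e_i}{x}|^2,\quad b=\min\{2^t,R\},\quad r=\sum_{i>b}\pi_i .
\]
Then $\E_P\pi_i=\lambda_i$. We abbreviate $K(\ket{x}\mid y)$ to $K$, and bound $(1-r)K$ and $rK$ separately.

Let $\tau=\max_i\lambda_i\pi_i$. Inequality (\ref{eq.code}) with weights $\lambda_i$ gives $K\lea\log(1/\tau)$. The partial sums $F_i=\pi_1+\cdots+\pi_i$ satisfy $F_i\leq\tau\sum_{j\leq i}1/\lambda_j\leq\tau i/\lambda_i$. Therefore
\[
\sum_{i\leq b}\pi_i\log\frac{i}{\lambda_i}\geq(1-r)\log\frac1\tau+\sum_{i\leq b}\pi_i\log F_i .
\]
The last sum is at least $\int_0^{1-r}\log s\,ds\geq-\log e$. Taking expectations,
\begin{equation}\label{eq.head}
\E_P[(1-r)K]\lea\sum_{i\leq b}\lambda_i\log\frac{i}{\lambda_i}.
\end{equation}
This uses no assumption on $K(P\mid y)$. If $b=R$ then $r=0$ and we are done.

Otherwise let $\bar r=\E_Pr=\sum_{i>b}\lambda_i>0$. Let $P'$ be the ensemble with density $r/\bar r$ with respect to $P$. Since $r$ is a Lipschitz function of $\ket{x}$ that is known from $y$, we have $K(P'\mid y)\lea K(P\mid y)\lea t$. Apply Theorem~\ref{theo.exp}(i) to $P'$, bound $V(P')$ by taking $\sigma=\rho$, and multiply by $\bar r$:
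\[
\E_P[rK]\lea\bar r\,t+\E_P[-r\log\qf{x}{\rho}].
\]
For $r>0$ we have $\qf{x}{\rho}\geq r\sum_{i>b}(\pi_i/r)\lambda_i$. Concavity of the logarithm then gives
\[
-r\log\qf{x}{\rho}\leq-r\log r+\sum_{i>b}\pi_i\log\frac1{\lambda_i}.
\]
As $-r\log r\leq1$, it follows that
\begin{equation}\label{eq.tail}
\E_P[rK]\lea\sum_{i>b}\lambda_i\Bigl(t+\log\frac1{\lambda_i}\Bigr).
\end{equation}
The right sides of (\ref{eq.head}) and (\ref{eq.tail}) add up to $S(\rho)+L_t(\rho)$.

(ii) Take $\sum_i\pm\sqrt{\lambda_i}\,\ket{e_i}$ with independent uniform signs. This ensemble is computed from $y$ and has density matrix $\rho$. Each of its states has fidelity $\lambda_1$ with $\ket{e_1}$, which has a program of constant length.

(iii) Set $\lambda_{R+1}=0$ and $B_j=\{i\leq R:2^j\leq i<2^{j+1}\}$. For $2^j\leq m\leq R$, let $W_{m,j}$ be the span of the $\ket{e_i}$ with $i\in B_j$ and $i\leq m$. Its dimension $D_{m,j}$ lies between 1 and $2^j$. Apply Lemma~\ref{lem.hard} to $W_{m,j}$ with $A=A_t$, and give each vector of the resulting basis probability $\lambda_m-\lambda_{m+1}$. Doing this for all pairs $(m,j)$ defines an ensemble $P$ with density matrix
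\[
\sum_m(\lambda_m-\lambda_{m+1})\sum_{i\leq m}\proj{e_i}=\rho .
\]
By Lemma~\ref{lem.split}, $K(P\mid y)\lea t$.

To estimate the expected complexity put
\[
q_j=\sum_{i\in B_j}\lambda_i,\qquad
\nu_j=\sum_{i\in B_j}\qf{e_i}{(\alpha_t+2^t\beta_t)}.
\]
Then $\sum_jq_j=1$ and $\sum_j\nu_j\leq2$. Fix $(m,j)$, write $D=D_{m,j}$, and let $\ket{f_1},\ldots,\ket{f_D}$ be the chosen basis. Lemma~\ref{lem.hard} gives
\[
2^{-K(\ket{f_s}\mid y)}\leq\Bigl(\frac Ds\Bigr)^2\Bigl(\frac{4\nu_j}{D^2}+\qf{f_s}{\beta_t}\Bigr).
\]
The mean over $s$ of the second factor is at most
\[
\nu_j\Bigl(\frac4{D^2}+\frac{2^{-t}}D\Bigr)\leq5\nu_j\Bigl(\frac{2^j}D\Bigr)^2\,2^{-j-\min\{j,t\}}.
\]
The mean of $\log(D/s)$ is at most $\log e$, since $D!\geq(D/e)^D$. By Jensen's inequality, the mean of $K(\ket{f_s}\mid y)$ is therefore
\begin{equation}\label{eq.piece}
\gea\; j+\log\frac1{\nu_j}+\min\{j,t\}-2\log\frac{2^j}{D_{m,j}} .
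\end{equation}

Now average (\ref{eq.piece}) with the weights $(\lambda_m-\lambda_{m+1})D_{m,j}$. For fixed $j$ these weights sum to $q_j$. For fixed $m$, only the largest $j$ can have $D_{m,j}<2^j$, and for that $j$ we have $D_{m,j}\log(2^j/D_{m,j})\leq2^j\leq m$. Since $\sum_mm(\lambda_m-\lambda_{m+1})=1$, the last term of (\ref{eq.piece}) costs at most 2 in total. Thus
\[
\E_PK(\ket{x}\mid y)\gea\sum_jq_j\Bigl(j+\log\frac1{\nu_j}\Bigr)+\sum_jq_j\min\{j,t\}.
\]
Gibbs' inequality gives $\sum_jq_j\log(1/\nu_j)\geq\sum_jq_j\log(1/q_j)-1$. Because $|B_j|\leq2^j$, we also have $S(\rho)\leq\sum_jq_j(j+\log(1/q_j))$. So the first sum is at least $S(\rho)-1$. The second is at least $L_t(\rho)-1$, because $j>\log i-1$ for $i\in B_j$.
\end{proof}

\begin{corollary}\label{cor.all}
\rm
Let $\rho$ be elementary. As $P$ ranges over all ensembles with density matrix $\rho$, the values $\E_PK(\ket{x}\mid\rho)$ form an interval with endpoints
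\[
\eqa-\log\lambda_1\qquad\mbox{and}\qquad\eqa S(\rho)+\sum_i\lambda_i\log i .
\]
\end{corollary}
\begin{proof}
Take $t=n$, which is determined by $\rho$. The values form an interval because the ensembles with density matrix $\rho$ form a convex set.
\end{proof}

\begin{remark}
\rm
Up to one bit, $\sum_i\lambda_i\log i$ is the least expected length of a one-to-one code for the spectrum of $\rho$. It is at most $S(\rho)$, since $\lambda_i\leq1/i$. It is at least $S(\rho)-\log(S(\rho)+1)-\log e$, by \cite{AO94}. So the upper endpoint is $2S(\rho)$ up to a logarithmic term. Up to a constant, it is the optimal prefix code length plus the optimal one-to-one code length.
\end{remark}

\begin{example}\label{ex.flat}
\rm
Let $\rho=I/N$ and $0\leq t\leq n$. Then $L_t(\rho)\eqa t$, and the ensemble in (iii) is the uniform distribution on an orthonormal basis. This basis is computed from $n$, $t$ and $t$ further bits. Its average complexity, given $n$ and $t$, is $\eqa n+t$. For $t=n$ we obtain a basis of average complexity $\eqa2n$. Hence the upper bound of \cite{Vi01} is sharp up to a constant, even on average over a basis.
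\end{example}

\subsection{Incompressibility of Orthonormal Bases}

From now on the condition is $n$, and $\mu=\mu_n$. Let $\eta_1\geq\cdots\geq\eta_N$ be the eigenvalues of $\mu$. They satisfy
\begin{equation}\label{eq.eig}
\frac1{cni}\leq\eta_i\leq\frac1i .
\end{equation}
The upper bound follows from $\Tr\mu\leq1$. For the lower bound, note that $\sum_{i\leq N}1/i\leq2n$, so the $i$th standard basis vector has a program of length $\lea\log(ni)$. Thus $\mu$ dominates the diagonal matrix with entries $1/(cni)$, and the min-max principle applies.

The next lemma turns questions about $K$ into questions about one quadratic form. For a state with standard coordinates $x(1),\ldots,x(N)$ let
\[
G(x)=\sum_{i=1}^N|x(i)|^2/i^2 .
\]

\begin{lemma}\label{lem.rot}
For any $N$ states $\ket{x_1},\ldots,\ket{x_N}$ there is a unitary matrix $Q$ such that, for every $s$,
\[
\frac{G(x_s)}{cn^2}\leq2^{-K(Q\ket{x_s}\mid n)}\leq24\,n\,G(x_s).
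\]
\end{lemma}
\begin{proof}
For $0\leq j\leq n$ let $C_j=\{i:2^{j-1}<i\leq2^j\}$, so that $|C_j|\geq2^{j-1}$. Fix an orthonormal eigenbasis of $\mu$, ordered as above. Let $H_j$ be the span of the eigenvectors with index in $C_j$, and let $\Pi_j$ project onto $H_j$. Choose $Q$ at random by mapping the span of the standard basis vectors with index in $C_j$ onto $H_j$ by a uniformly random unitary map, for each $j$. With $m_{s,j}=\sum_{i\in C_j}|x_s(i)|^2$ we have $\|\Pi_jQ\ket{x_s}\|^2=m_{s,j}$ and
\[
G(x_s)/4\leq\sum_jm_{s,j}4^{-j}\leq G(x_s).
\]
By (\ref{eq.eig}), $\|\mu Q\ket{x_s}\|^2\geq\sum_jm_{s,j}4^{-j}/(cn)^2$. So the left inequality holds for every such $Q$, by Theorem~\ref{theo.sq}.

For the right inequality, a program longer than $2n$ has $|\langle u_p|Q|x_s\rangle|^2\leq4^{-n}\leq G(x_s)$. There are at most $4^n$ other programs. For each of these, and each $s$ and $j$, the inequality
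\[
|\langle u_p|\Pi_jQ|x_s\rangle|^2\leq6n\,2^{1-j}\,m_{s,j}\,\|\Pi_ju_p\|^2
\]
fails with probability at most $e^{-3n}$, by (\ref{eq.cap}). There are at most $8^n(n+1)\leq16^n<e^{3n}$ such inequalities, so some $Q$ satisfies all of them.

Since $\proj{u_p}\leq\mu$, we have $\qf{u_p}{\mu^{-1}}\leq1$. With (\ref{eq.eig}) this gives $\sum_j2^{j-1}\|\Pi_ju_p\|^2\leq1$. Summing over $j$ and using Cauchy-Schwarz, we obtain
\[
|\langle u_p|Q|x_s\rangle|^2\leq6n\sum_jm_{s,j}4^{1-j}\leq24\,n\,G(x_s).
\]
\end{proof}

\begin{definition}
\rm
Let $0<\epsilon\leq1$. A list of real numbers $k_1\leq\cdots\leq k_N$ is {\em $\epsilon$-admissible} if $\sum_s2^{-k_s}\leq1$ and
\begin{equation}\label{eq.rev}
\sum_{s=D+1}^N2^{-k_s}\geq\epsilon\sum_{i=D+1}^N\frac1{i^2}\qquad(0\leq D<N).
\end{equation}
We call (\ref{eq.rev}) the {\em reverse Kraft inequality}.
\end{definition}

\begin{theorem}[Bases]\label{theo.bases}
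{\rm (i)} For every orthonormal basis of $\mathbb{C}^N$, the complexities of its vectors given $n$, in increasing order, form a $1/(cn^2)$-admissible list.

{\rm (ii)} For every $\epsilon$-admissible list there is an orthonormal basis $\ket{f_1},\ldots,\ket{f_N}$ such that, for every $s$,
\[
k_s-\log(n/\epsilon)\lea K(\ket{f_s}\mid n)\lea k_s+2\log n .
\]
\end{theorem}
\begin{proof}
(i) Let $k_s=K(\ket{f_s}\mid n)$. By (\ref{eq.basic}) and Theorem~\ref{theo.sq},
\[
\qf{f_s}{\mu^2}/c\leq2^{-k_s}\leq\qf{f_s}{\mu}.
\]
The right side sums to $\Tr\mu\leq1$. By the Schur-Horn theorem, any $N-D$ of the numbers $\qf{f_s}{\mu^2}$ sum to at least $\sum_{i>D}\eta_i^2$. Now use (\ref{eq.eig}).

(ii) Put $\tau_i=\epsilon/i^2$ for $i\geq2$, and choose $\tau_1$ so that $\sum_i\tau_i=\sum_s2^{-k_s}$. Admissibility gives $\epsilon\leq\tau_1\leq1$. So the $\tau_i$ decrease, and $\epsilon/i^2\leq\tau_i\leq1/i^2$ for all $i$. By (\ref{eq.rev}) and the Schur-Horn theorem, there is an orthonormal basis $\ket{x_1},\ldots,\ket{x_N}$ with $\sum_i\tau_i|x_s(i)|^2=2^{-k_s}$. Hence
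\[
2^{-k_s}\leq G(x_s)\leq2^{-k_s}/\epsilon .
\]
Take $\ket{f_s}=Q\ket{x_s}$ with $Q$ from Lemma~\ref{lem.rot}.
\end{proof}

\begin{corollary}
\rm
Let $0\leq t<n$ be an integer. Given $n$, every orthonormal basis contains more than $2^t$ vectors of complexity $\lea n+t+2\log n$. In some orthonormal basis, $2^t$ vectors have complexity $t\pm O(\log n)$ and all the others have complexity $n+t\pm O(\log n)$.
\end{corollary}
\begin{proof}
With $D=2^t$ we have $\sum_{i=D+1}^{2D}i^{-2}\geq1/(4D)$. So (i) gives $N2^{-k_{D+1}}\geq1/(cn^2D)$, which is the first claim.

For the second, let $k_s=t+1$ for $s\leq2^t$, and $k_s=n+t+1$ otherwise. The Kraft sum lies between $\frac12$ and 1, which also gives (\ref{eq.rev}) for $D=0$ and $\epsilon=\frac14$. For $D\geq1$ we have $\sum_{i=D+1}^Ni^{-2}\leq(N-D)/(DN)$. If $D\geq2^t$, the left side of (\ref{eq.rev}) equals $(N-D)2^{-t-1}/N$. If $1\leq D<2^t$, it is at least $(2^t-D)2^{-t-1}\geq1/(4D)$. So the list is $\frac14$-admissible, and (ii) applies.
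\end{proof}

\subsection{Incompressibility of Sampled States}

The bases just constructed depend on which programs halt. We now show that states of complexity well above $n$ are rarely found by sampling. We begin with the uniform distribution.

\begin{theorem}[Uniform Distribution]\label{theo.haar}
Let $\ket{x}$ be uniformly distributed on the unit sphere of $\mathbb{C}^N$. For every integer $t\geq1$,
\begin{align*}
\Pr\{K(\ket{x}\mid n)\leq n-t\}&\leq e^{-2^{t-1}},\\
\Pr\{K(\ket{x}\mid n)>n+t+2\log t+c\}&\leq e^{-2^t}.
\end{align*}
\end{theorem}
\begin{proof}
The first event requires $|\ip{z_p}{x}|^2\geq2^{l(p)+t}/N$ for some $p$. By (\ref{eq.cap}) its probability is at most $\sum_p\exp(-2^{l(p)}2^{t-1})$. Now use Kraft's inequality and the bound $e^{-La}\leq e^{-a}/L$, valid for $L,a\geq1$.

The second event is empty for $t\geq n$, by (\ref{eq.basic}). Let $t<n$ and $M=2^t$. The joint density of $|x(1)|^2,\ldots,|x(M)|^2$ is at most $N^M$. So all of these numbers are below $1/(eN)$ with probability at most $e^{-M}$. Otherwise one of the first $M$ standard basis vectors has fidelity at least $1/(eN)$ with $\ket{x}$. That vector has a program of length $\lea t+2\log t$.
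\end{proof}

Thus the fraction $2^{-d}$ in the incompressibility theorem of \cite{Vi01} can be made doubly exponentially small for the uniform distribution, but its threshold $n$ cannot be raised by more than a constant. The statement that most states have complexity near $2n$ is false for this distribution. G\'acs's existence theorem is not affected.

To treat all samplers at once, define the a priori probability of a set $X$ of $n$-qubit states by
\[
{\bf m}(X)=\sum_{p\in{\cal P}_n:\;\ket{z_p}\in X}2^{-l(p)}.
\]
Consider a probabilistic algorithm that, on input $n$, outputs an elementary $n$-qubit state or runs forever. By the classical coding theorem \cite{LV97}, its output lies in $X$ with probability $O({\bf m}(X))$, where the constant depends only on the algorithm. By Remark~\ref{rem.prec}, the upper bound below also applies to algorithms that output approximations of prescribed precision to a state that is not elementary.

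\begin{theorem}[Sampling]\label{theo.samp}
{\rm (i)} For all integers $n,t\geq1$, the set $X$ of $n$-qubit states with
\[
K(\ket{x}\mid n)>Kg(\ket{x}\mid n)+t+3\log t+c
\]
has ${\bf m}(X)\leq3\cdot2^{-t}$.

{\rm (ii)} For all integers $0\leq t\leq n$, the set $Y$ of $n$-qubit states with $K(\ket{x}\mid n)\geq n+t-5$ has ${\bf m}(Y)\geq2^{-t}/c$.
\end{theorem}
\begin{proof}
Call $2^{-l(p)}$ the weight of $p$.

(i) The programs outside $A_t$ weigh at most $2^{-t}$, so we may assume that $A_t$ is nonempty. Let $\sigma$ maximize $\sum_{p\in A_t}2^{-l(p)}\ln\qf{z_p}{\sigma}$ over density matrices. Then $\qf{z_p}{\sigma}>0$ for all $p\in A_t$. The derivative in the direction of any other density matrix is nonpositive, which gives
\begin{equation}\label{eq.kkt}
\sum_{p\in A_t}2^{-l(p)}\frac{\proj{z_p}}{\qf{z_p}{\sigma}}\leq I .
\end{equation}
By Tarski's theorem we can compute from $A_t$ an elementary density matrix with these two properties, and we now let $\sigma$ denote that matrix.

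Multiply (\ref{eq.kkt}) by $\beta_t$ and take the trace. It follows that the programs in $A_t$ with $\qf{z_p}{\beta_t}>\qf{z_p}{\sigma}$ weigh at most $2^{-t}$. Every other $p\in A_t$ satisfies
\begin{equation}\label{eq.dom}
\qf{z_p}{\mu}\leq\qf{z_p}{T},\qquad T=\alpha_t+\sigma .
\end{equation}

Say that a state $\ket{w}$ {\em covers} $p$ if $|\ip{w}{z_p}|^2\geq\qf{z_p}{T}/32$. Let $\ket{g}$ be a complex Gaussian vector with covariance $T$. For each $p\in A_t$, we have $|\ip{g}{z_p}|^2\geq\qf{z_p}{T}/4$ with probability $e^{-1/4}$. Since $\Tr T\leq2$, we have $\|g\|^2>8$ with probability at most $\frac14$. So $\ket{g}/\|g\|$ covers $p$ with probability at least $e^{-1/4}-\frac14>\frac12$.

Hence, for every subset of $A_t$, some state covers at least half of its weight, and we can find an elementary such state. Repeating this on the programs not yet covered, we compute from $A_t$ states $\ket{w_1},\ldots,\ket{w_t}$ that cover all of $A_t$ except weight at most $2^{-t}$. To describe $\ket{w_j}$ it suffices to give $t$, the $t$ bits that determine $A_t$, and $j$. This takes $t+3\log t+O(1)$ bits. So if $p$ is covered and satisfies (\ref{eq.dom}), then $\ket{z_p}\notin X$. The three sets of exceptions weigh at most $3\cdot2^{-t}$ together.

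(ii) For $p\in{\cal P}_n$, let $A(p)$ consist of the programs enumerated up to and including $p$. Let $\ket{f^p_1},\ldots,\ket{f^p_N}$ be the basis of Lemma~\ref{lem.hard} for $A=A(p)$ and $W=\mathbb{C}^N$. The pairs $(p,s)$ yield distinct programs, of length $\lea l(p)+n$, for the states $\ket{f^p_s}$.

Call $p$ {\em late} if the programs enumerated after it weigh at most $2^{-t}$. Either all programs are late, or the late programs are exactly those that follow the last program that is not. So the late programs weigh at least $\min\{\Tr\mu,2^{-t}\}$. This is at least $2^{-t}/c$, because $\ket{0\ldots0}$ has a program of constant length.

For late $p$, the matrix $\beta$ of Lemma~\ref{lem.hard} has trace at most $2^{-t}$. Hence at most $N/4$ indices $s$ have $\qf{f^p_s}{\beta}>4\cdot2^{-t}/N$. So at least $N/4$ of the indices $s>N/2$ satisfy
\[
2^{-K(\ket{f^p_s}\mid n)}\leq\frac{16}{N^2}+\frac{4\cdot2^{-t}}N\leq20\cdot2^{-n-t}.
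\]
These states lie in $Y$. Summing over the late programs proves the claim.
\end{proof}

\begin{remark}
\rm
Since $Kg\lea n$, part (i) bounds the probability of exceeding $n$, and part (ii) bounds the probability of a gap between $K$ and $Kg$ from below. So for $2\leq t\leq n-O(1)$, each of the events $K\geq n+t$ and $K\geq Kg+t$ has a priori probability $2^{-t\pm O(\log t)}$.

The bound in (i) does not involve $n$. On the output of any fixed sampler, the two complexities therefore differ by a constant, except with a small probability that depends on the constant. An objection to $Kg$ raised in \cite{Vi01} is that it lacks a meaning as a description length. On sampled states it has one, although in the worst case $K$ is twice as large.
\end{remark}

\appendix
\section{Appendix: Unit Vectors in Complex Space}

{\bf Random vectors:}
Let $\ket{x}$ be a uniformly random unit vector in $\mathbb{C}^D$. The squared moduli of its coordinates are uniformly distributed on the simplex. So for $M<D$ the first $M$ of them have joint density
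\[
\frac{(D-1)!}{(D-1-M)!}\Bigl(1-\sum_{i\leq M}\pi_i\Bigr)^{D-1-M}\leq D^M .
\]
For a fixed unit vector $\ket{z}$ and $\xi>1$ we have
\begin{equation}\label{eq.cap}
\Pr\{|\ip{z}{x}|^2\geq\xi/D\}\leq e^{-\xi/2}.
\end{equation}
Indeed, the probability is 0 if $\xi>D$. Otherwise $D\geq2$, and it equals $(1-\xi/D)^{D-1}$.

{\bf The Schur-Horn theorem \cite{Ho54}:}
Let $T$ be a Hermitian matrix with eigenvalues $\tau_1\geq\cdots\geq\tau_N$, and let $d_1\geq\cdots\geq d_N$ be real numbers. There is an orthonormal basis with $\qf{x_s}{T}=d_s$ for all $s$ if and only if $\sum_{s>D}d_s\geq\sum_{i>D}\tau_i$ for $0\leq D<N$, with equality for $D=0$.

{\bf Small overlaps:}
The following lemma follows, with a better constant, from \cite{BP09}. We give a direct proof.

\begin{lemma}\label{lem.vaaler}
Let $W$ be a subspace of dimension $D\geq1$, and let $\ket{v_1},\ldots,\ket{v_M}$ be vectors with $\sum_j\|\Pi_Wv_j\|^2\leq w$. Then $W$ contains a unit vector $\ket{x}$ with $|\ip{v_j}{x}|^2\leq4w/D^2$ for all $j$.
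\end{lemma}
\begin{proof}
Replace each $v_j$ by its projection onto $W$. If these vectors do not span $W$, take $x$ orthogonal to all of them. Otherwise $w>0$, and the set
\[
C=\{x\in W:|\ip{v_j}{x}|\leq1\mbox{ for all }j\}
\]
is compact. Put $\theta=D/(2w)$, and let $x$ maximize
\[
\Phi(x)=\|x\|^2-\theta\sum_j|\ip{v_j}{x}|^2
\]
on $C$. Let $J$ be the set of indices $j$ with $|\ip{v_j}{x}|=1$.

Suppose that $h\in W$ is orthogonal to $v_j$ for all $j\in J$. Then $x\pm\delta h\in C$ for small $\delta>0$. Since
\[
\Phi(x+\delta h)+\Phi(x-\delta h)=2\Phi(x)+2\delta^2\Phi(h),
\]
we have $\Phi(h)\leq0$. These vectors $h$ form a subspace of dimension at least $D-|J|$. Summing over an orthonormal basis of this subspace gives $D-|J|\leq\theta w=D/2$, so $|J|\geq D/2$.

Finally, $\Phi(x)\geq\Phi(0)=0$ gives $\|x\|^2\geq\theta|J|\geq D^2/(4w)$. The vector $x/\|x\|$ is as required.
\end{proof}

\end{document}
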